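\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Bounded Number of Projections per Iteration Suffices\\ in 3D Cone--Beam Computed Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for the least--squares problem of 3D cone--beam tomography, a stochastic gradient step on a few full 2D projections is worth as much as a step on all the data. Every bound on the squared reconstruction error of the full gradient method that decays no faster than $k^{-q}$, $q<1$, also holds for the stochastic method, up to a constant, once the mini--batch size exceeds a threshold. Neither the constant nor the threshold depends on the source trajectory, the number of views, the voxel grid or the object. The statement is false for general finite sums, and false for $q>1$. On a complete trajectory, one pass over $n$ random views attains the best order of accuracy that any method can obtain from $n$ views, for Sobolev smoothness below $1/2$. The full gradient method needs order $n$ passes for this, and order $\sqrt n$ passes with momentum.
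\end{abstract}

\noindent\textsc{Keywords}: Cone--beam tomography, Stochastic algorithms, Iterative regularization, Ridgelets.

\section{Introduction}
Iterative reconstruction in X--ray computed tomography (CT) is costly because each gradient requires a projection and a backprojection for every view. Practitioners have long used only a few views at a time, and have found that an early iteration on a small subset achieves about as much as one on the whole data set \cite{AK,HM,EKLT}. Recently, Bubba, Morotti, Porta, Ruggiero and Trombini \cite{Bubba} reported a large speed--up on measured 3D cone--beam data with FB--LISA, a line--search method whose mini--batches are random sets of full projections. In one experiment, the mini--batches contain between 8 and 13 of the 72 views. Their theorem shows that limit points are stationary when the gradient variances are summable. It does not explain why so few views are enough.

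The difficulty is ill--posedness. The sampling error of the first iterations is large, and any part of it that falls into poorly measured directions stays in the image for a long time. Bounds on the objective function do not see this. They give a speed--up governed by a ratio of Lipschitz constants, but they pass to the reconstruction error only under restricted strong convexity \cite{Tang}. The regularization theory of stochastic gradient descent \cite{JinLu,JZZ} treats general operators, with steplengths or constants that depend on the number of equations. Dimension--free rates are known if a shrinkage factor is added to the iteration \cite{GO}, or if each sampled equation is regular with respect to the full operator \cite{BBG}. The latter condition does not fit CT, since a backprojection can be arbitrarily rough across the rays. For parallel beams on a disc, all views share explicit invariant subspaces \cite{HS}. No such decomposition is available for cone beams on a general trajectory.

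In this work we show that the unmodified stochastic iteration keeps pace with the full gradient method in every cone--beam geometry. This includes circular, helical, sparse--view and limited--angle scans, and the data need not be complete. The key is an inequality that limits how much a single view can inject into the poorly measured directions. To our knowledge, this is the first proof of the subset speed--up for the reconstruction error in 3D cone--beam CT with constants independent of the problem size. We treat the least--squares term of \cite{Bubba}, without its nonsmooth regularizer.

Section~\ref{sec:method} describes the setting and states the main results. Section~\ref{sec:comp} compares the stochastic method with other methods and shows the limits of the theorem. Section~\ref{sec:concl} concludes, and Appendix~\ref{sec:app} contains the proofs.

\section{Method}\label{sec:method}

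\subsection{Problem and notation}
Let $\mathbb B$ be the open unit ball of $\R^3$, and let $X$ be any closed subspace of the real space $L^2(\mathbb B)$. For example, $X$ may consist of the functions that are constant on the voxels of a grid. The sources lie in a shell $R_1\le|a|\le R_2$, with $R_1>1$. The projection of $x\in X$ from the source $a$ is
\[
A_ax(\vartheta)=\int_0^\infty x(a+t\vartheta)\,dt,\qquad A_ax\in L^2(S^2).
\]
The scan is described by an arbitrary Borel probability measure $\mu$ on the shell. A scan with $n$ views corresponds to the uniform measure on $n$ points. Taking adjoints in $X$, we set
\[
H_a=A_a^*A_a,\qquad H=\int H_a\,d\mu(a),\qquad L=\sup_{a\in\operatorname{supp}\mu}\|H_a\|\le \frac{2}{(R_1-1)^2}.
\]
The data are $b_a=A_ax^\dagger+\eta_a$, where $x^\dagger\in X$ and the noise level is given by $\delta^2=\int\|\eta_a\|^2d\mu$. The objective function and its version on a mini--batch $\mathcal N$ are
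\[
f(x)=\frac12\int\|A_ax-b_a\|^2d\mu(a),\qquad
f_{\mathcal N}(x)=\frac1{2|\mathcal N|}\sum_{a\in\mathcal N}\|A_ax-b_a\|^2 .
\]
The mini--batches $\mathcal N_k$ are independent and have deterministic sizes $N_0\le N_1\le\cdots$. Their elements are drawn independently from $\mu$ or, for a scan with $n$ views, without replacement. We only use that the mini--batch mean of a Hilbert--space--valued function $h$ is unbiased and has variance at most $N_k^{-1}\int\|h\|^2d\mu$.

\subsection{Stochastic versus full gradient}
Algorithm~\ref{alg} with the reset rule is the FB--LISA iteration without regularizer. The warm--start rule is the usual monotone backtracking \cite{BT}. If $\amax\le1/L$, which includes the range analysed in \cite{Bubba}, no step is rejected and the two rules coincide.

\begin{algorithm}
\caption{Line--search stochastic gradient method}\label{alg}
Given $x^{(0)}\in X$, $\beta\in(0,1)$ and $\hat\alpha_0=\amax>0$.

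\smallskip
\textsc{For} $k=0,1,2,\dots$
\begin{description}
\item[\textsc{Step 1.}] Draw $\mathcal N_k$ and compute $g_k=\nabla f_{\mathcal N_k}(x^{(k)})$.
\item[\textsc{Step 2.}] Let $\alpha_k$ be the first $\alpha$ among $\hat\alpha_k,\beta\hat\alpha_k,\beta^2\hat\alpha_k,\dots$ such that
\[
f_{\mathcal N_k}(x^{(k)}-\alpha g_k)\le f_{\mathcal N_k}(x^{(k)})-\tfrac\alpha2\|g_k\|^2 .
\]
\item[\textsc{Step 3.}] Set $x^{(k+1)}=x^{(k)}-\alpha_kg_k$. Set $\hat\alpha_{k+1}=\amax$ (\emph{reset}) or $\hat\alpha_{k+1}=\alpha_k$ (\emph{warm start}).
\end{description}
\end{algorithm}

The benchmark is the full gradient method on the same data:
\[
\bar x^{(0)}=x^{(0)},\qquad \bar x^{(k+1)}=\bar x^{(k)}-\bar\alpha\nabla f(\bar x^{(k)}),\qquad\bar\alpha=\min\{\amax,1/L\}.
\]
For $q\ge0$, we call $\varphi$ a \emph{$q$--rate} if
\begin{equation}\label{eq:rate}
\|\bar x^{(k)}-x^\dagger\|^2+k\delta^2\le\varphi(k)\ \text{ for all }k\ge0,\quad\text{and}\quad (k+1)^q\varphi(k)\text{ is nondecreasing}.
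\end{equation}
The term $k\delta^2$ is the standard bound for the propagated data noise. Every object has a smallest $q$--rate, so \eqref{eq:rate} places no restriction on $x^\dagger$. If $H$ has a kernel, one takes for $x^\dagger$ the object closest to $x^{(0)}$ among those with the same exact data.

\begin{theorem}\label{thm:main}
Let $0\le q<1$ and let $\varphi$ be a $q$--rate.
\begin{enumerate}
\item[(i)] There is $N_*$, depending only on $R_1,R_2,\amax,\beta,q$, with the following property. If $N_{k_0}\ge N_*$ for some $k_0$, then Algorithm~\ref{alg} with warm start satisfies
\begin{equation}\label{eq:main}
\E\|x^{(k)}-x^\dagger\|^2\le C\varphi(k)\qquad\text{for all }k\ge0.
\end{equation}
\item[(ii)] If moreover $\amax\le1/L$, then for $k\ge1$
\[
\E\|x^{(k)}-\bar x^{(k)}\|^2\le C\sigma_k\,\varphi(k),\qquad
\sigma_k=\sum_{i\ge0,\ 2^i\le k}\frac{(2^i/k)^{(1-q)/2}}{N_{2^i-1}} .
\]
Here $\sigma_k\le C/N_0$, and $\sigma_k\to0$ if $N_k\to\infty$.
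\item[(iii)] There is $q_*>0$, depending only on $R_1,R_2,\amax,\beta$, such that for $q\le q_*$ the bound \eqref{eq:main} holds for both rules and all mini--batch sizes, including $N_k\equiv1$.
\end{enumerate}
The constant $C$ depends only on $R_1,R_2,\amax,\beta,q$ and, in (i) and (ii), on $k_0$. It does not depend on $\mu$, $X$, $x^\dagger$ or the noise.
\end{theorem}

For a scan with $n$ views and mini--batches of size $N\ge N_*$, the full gradient bound is thus obtained at a fraction $N/n$ of the cost. Any unbounded growth of the mini--batch, however slow, covers all $q<1$ at once. In case (ii) it also makes the distance between the two iterates negligible compared with that bound.

To state the inequality behind Theorem~\ref{thm:main}, define for $\lambda>0$
\[
\Lambda=\lambda(\lambda+H)^{-1},\qquad\|y\|_\lambda^2=\langle y,\Lambda y\rangle .
\]
Roughly, $\|y\|_\lambda$ measures the part of $y$ that survives $1/\lambda$ full gradient steps.

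\begin{theorem}\label{thm:leak}
For every $\theta>0$ there is $C=C(R_1,R_2,\theta)$ such that, for all $\mu$ and $X$, all $\lambda>0$, $0<\epsilon\le1$ and $x\in X$,
\begin{equation}\label{eq:leak}
\int\|H_ax\|_\lambda^2\,d\mu(a)\le\epsilon\,\langle x,Hx\rangle+C\lambda\,\epsilon^{-\theta}\|x\|^2 .
\end{equation}
\end{theorem}

The proof expands each projection in the ridgelets of Cand\`es \cite{Candes}. A ridgelet on the detector backprojects to a function on a thin slab. All the views that see one slab produce functions in a common compact set of smooth profiles. This gives a simultaneous block structure for the operators $H_a$. In each block we bound the ridge leverage scores, a tool from randomized linear algebra \cite{AM}, without any lower bound on $H$. The same proof applies to a flat detector, which only changes a smooth amplitude.

\section{Comparison with other methods}\label{sec:comp}

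\paragraph{Complete trajectories}
Let $\Omega\subset\mathbb B$ be open and nonempty, $X=L^2(\Omega)$ and $x^{(0)}=0$. For $0<s<1/2$, let $\mathcal M_s$ be the set of $x\in X$ whose extension by zero has $H^s(\R^3)$ norm at most one. Piecewise smooth objects with Lipschitz interfaces lie in a multiple of every $\mathcal M_s$.

Consider a trajectory $a(t)$, $t\in[0,1]$, made of finitely many smooth arcs in the shell, and let $\mu$ be the image of Lebesgue measure. We assume Tuy's condition \cite{Tuy}: every plane that meets $\overline\Omega$ crosses some arc transversally at an interior point. Constants in this section may also depend on $\Omega$, $s$ and the trajectory.

\begin{corollary}\label{cor:tuy}
Under the hypotheses of Theorem~\ref{thm:main}(i) with $q=2s$,
\[
\E\|x^{(k)}-x^\dagger\|^2\le C\big((k+1)^{-2s}+k\delta^2\big)\qquad\text{for all }x^\dagger\in\mathcal M_s .
\]
\end{corollary}

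With exact data and $N_k\equiv N_*$, a single pass over $n$ random views therefore gives root mean square error $O(n^{-s})$. With noise, stopping at $k\asymp\delta^{-2/(2s+1)}$ gives $O(\delta^{2s/(2s+1)})$.

\paragraph{Lower bounds}
The next result holds for all source positions in the shell.

\begin{proposition}\label{prop:lower}
Let the data be exact. There is $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] Any reconstruction method that uses $n$ views, chosen deterministically or at random independently of the object, has root mean square error at least $cn^{-s}$ for some $x^\dagger\in\mathcal M_s$.
\item[(b)] Let $P$ be a polynomial of degree at most $k\ge1$, with $P(0)=1$ and $|P|\le1$ on $[0,\|H\|]$. Then $\|P(H)x^\dagger\|\ge ck^{-2s}$ for some $x^\dagger\in\mathcal M_s$. If $P(t)=(1-\alpha t)^k$ with $0<\alpha\le1/\|H\|$, the bound improves to $ck^{-s}$.
\end{enumerate}
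\end{proposition}

Part (b) covers the full gradient method and its stable momentum variants with data--independent coefficients, whose error has the form $-P(H)x^\dagger$. It does not cover conjugate gradients. Multiplying the number of views required by (a) with the number of iterations required by (b) gives Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Single--view projections needed to reach error $\varepsilon$ on $\mathcal M_s$}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Method & Number of projections\\
\midrule
Any method & $\ge c\,\varepsilon^{-1/s}$\\
Full gradient & $\ge c\,\varepsilon^{-2/s}$\\
Full gradient with momentum & $\ge c\,\varepsilon^{-3/(2s)}$\\
Algorithm~\ref{alg} on a complete trajectory & $\le C\varepsilon^{-1/s}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{General finite sums}
Theorem~\ref{thm:main} depends on the geometry of CT. On $\R^{n+1}$, $n\ge2$, consider the equations $A_ix=x_0+x_i$, $i=1,\dots,n$, with exact data, steplength $\alpha\le1/2$ and $N$ independent draws per iteration. The vector $(1,\frac1n,\dots,\frac1n)$ is an eigenvector of $H$ with eigenvalue $1+\frac1n$. If it is the initial error, the full gradient method converges geometrically, uniformly in $n$.

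The first stochastic step, however, puts a mean square error of at least $\alpha^2/(2N)$ into the subspace $\{x_0=0,\ \sum_i x_i=0\}$, on which $H=1/n$. By Jensen's inequality,
\[
\E\|x^{(k)}-x^\dagger\|^2\ge(1-\alpha/n)^{2k}\,\frac{\alpha^2}{2N}\qquad(k\ge1).
\]
The stochastic method thus stalls for order $n$ iterations, and \eqref{eq:main} fails for every $q>0$.

\paragraph{Faster rates}
Apart from the endpoint $q=1$, the range of exponents cannot be enlarged.

\begin{proposition}\label{prop:sharp}
Let $X=L^2(\mathbb B)$, $\amax\le1/L$ and $N_k\equiv N$, with independent draws. If $q>1$, then \eqref{eq:main} does not hold with a constant independent of $\mu$.
\end{proposition}

\section{Conclusions}\label{sec:concl}
For cone--beam least squares, the number of projections needed per iteration does not grow with the number of views or of voxels, whatever the trajectory. On complete trajectories this makes the stochastic gradient method optimal in order after one pass.

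Several questions remain. The nonnegativity constraint and the $\ell_1$ term of FB--LISA are not covered, and neither is the pixelation of the detector. For the reset rule with active backtracking, we reach only the exponents $q\le q_*$. Finally, we have not computed the constants, so the theorem does not say whether a given size, such as $8$, exceeds $N_*$.

\appendix
\section{Convergence results}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:leak}}
Here constants depend only on $R_1$, $R_2$ and the indicated indices. We call a family of functions \emph{uniformly smooth} if its members are supported in a fixed compact set and their derivatives of each order are bounded by such a constant.

\begin{lemma}\label{lem:blocks}
There are a $\sigma$--finite measure space $(\mathcal T,\nu)$, an operator $B:L^2(\mathbb B)\to L^2(\mathcal T;\ell^2)$ with $\|B\|\le1$, and positive semidefinite operators $Q_{a,T}$ on $\ell^2$, measurable in $(a,T)$, such that for every $a$ in the shell
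\begin{align}
\|A_ax\|^2&=\int_{\mathcal T}\langle Q_{a,T}Bx(T),Bx(T)\rangle\,d\nu(T),\label{eq:factor}\\
Q_{a,T}&\le C_m\diag(j^{-m})_{j\ge1}\qquad\text{for every }m.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: ridgelets.} Let $d\in\{2,3\}$, let $\gamma\in C_c^\infty(\R)$ be real, and let $h\in L^2(\R^d)$ have compact support. The ridgelet Parseval identity \cite{Candes} reads
\begin{equation}\label{eq:ridge}
\int_0^\infty\!\!\int_{S^{d-1}}\!\int_\R\Big|\int h(y)\,\gamma''\big(M(\xi\cdot y-t)\big)dy\Big|^2dt\,d\xi\,M^d\,dM=c_d(\gamma)\|h\|^2,
\end{equation}
where $c_d(\gamma)=(2\pi)^{d-1}\int|\hat\gamma(u)|^2|u|^{4-d}du\le C\|\gamma\|_{H^1}^2$. Indeed, by Plancherel's theorem the integral in $t$ equals
\[
\frac1{2\pi M^2}\int|\hat h(u\xi)|^2\,|\widehat{\gamma''}(u/M)|^2du,
\]
and one integrates first in $M$ and then in polar coordinates.

\emph{Step 2: the detector.} Fix $R'\in(1,R_1)$ and a smooth $\chi$, supported in $\{|p|<R'\}$ and equal to $1$ on $\mathbb B$. For $|p|\le R'$ put
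\[
z_a=-\frac a{|a|},\qquad d_a(p)=z_a\cdot(p-a),\qquad y_a(p)=\frac{p-a}{d_a(p)}-z_a\in z_a^\perp .
\]
The depth $d_a$ lies in $[R_1-R',R_2+R']$. Passing from $S^2$ to the plane $z_a^\perp$, we find $\|A_ax\|=\|h\|_{L^2(z_a^\perp)}$, where
\[
h(y)=(1+|y|^2)^{-1/4}\int_0^\infty x\big(a+\tau(z_a+y)\big)d\tau .
\]
For any test function $\psi$,
\[
\int h\psi\,dy=\int x(p)\,m_a(p)\,\psi(y_a(p))\,dp,\qquad m_a=\chi\,d_a^{-2}(1+|y_a|^2)^{-1/4}.
\]
Fix a nonzero real $\gamma\in C_c^\infty(-1,1)$ with $c_2(\gamma)=1$. By \eqref{eq:ridge},
\begin{equation}\label{eq:det}
\|A_ax\|^2=\int_0^\infty\!\!\iint\langle x,\Psi\rangle^2\,dt\,d\xi\,M^2dM,\qquad
\Psi=m_a\,\gamma''\big(M(\xi\cdot y_a-t)\big),
\end{equation}
where $\xi$ runs over the unit circle of $z_a^\perp$.

Consider first $M\ge1$. Then $\Psi=0$ unless $|t|\le t_0$, for a constant $t_0$. Set
\[
\omega=\frac{\xi-tz_a}{\sqrt{1+t^2}}\in S^2,\qquad D(p)=\frac{d_a(p)}{\sqrt{1+t^2}} .
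\]
The map $(\xi,t)\mapsto\omega$ is injective, and $dt\,d\xi=(1+t^2)^{3/2}d\omega$. On $|t|\le t_0$ we may therefore write $dt\,d\xi=\jmath_a(\omega)\,d\omega$ with $0\le\jmath_a\le C$, extended by zero. Moreover,
\[
\Psi(p)=m_a(p)\,\gamma''\big(M\,\omega\cdot(p-a)/D(p)\big).
\]

\emph{Step 3: grouping by slabs.} Let $T=(M,\omega',\rho)\in[1,\infty)\times S^2\times\R$ and $d\nu=M^3dM\,d\omega'\,d\rho$. Write $(a,\omega)\sim T$ if $|\omega-\omega'|\le1/M$ and $|\omega\cdot a-\rho|\le1/M$. For fixed $M,a,\omega$, the pairs $(\omega',\rho)$ with this property have measure $2\pi M^{-3}$. By Fubini's theorem, the part $M\ge1$ of \eqref{eq:det} equals
\begin{equation}\label{eq:group}
\int\Big(\frac{M^2}{2\pi}\int_{\{\omega:(a,\omega)\sim T\}}\langle x,\Psi\rangle^2\jmath_a(\omega)\,d\omega\Big)d\nu(T).
\end{equation}
The measure in the parentheses lives on a cap of area $\pi M^{-2}$, so its total mass is at most $C$.

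\emph{Step 4: common profiles.} If $(a,\omega)\sim T$, then $M\omega\cdot(p-a)=M(\omega'\cdot p-\rho)+l(p)$, where $l$ is affine with coefficients bounded by $1$. Hence
\[
\Psi(p)=(\partial_u^2G)\big(p,M(\omega'\cdot p-\rho)\big),\qquad
G(p,u)=m_a(p)D(p)^2\,\gamma\Big(\frac{u+l(p)}{D(p)}\Big).
\]
The functions $G$ are uniformly smooth on $\R^4$. Expand them in a real Fourier series on a fixed large box, ordered by frequency. Multiply the series by a fixed cutoff in $u$ that is supported in the box and equals $1$ on all their supports. For $p\in\mathbb B$ and $u\in\R$ we obtain
\[
G(p,u)=\sum_{j\ge1}c_j\,\phi_j(p)\gamma_j(u),\qquad|\phi_j|\le1,\quad\|\gamma_j\|_{H^1}\le Cj,\quad|c_j|\le C_mj^{-m},
\]
with convergence of all derivatives. The functions $\phi_j$ and $\gamma_j\in C_c^\infty(\R)$ do not depend on $a$, $\omega$ or $T$. Define
\[
(Bx)_j(T)=j^{-2}\int x(p)\,\phi_j(p)\,\gamma_j''\big(M(\omega'\cdot p-\rho)\big)dp .
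\]
By \eqref{eq:ridge} with $d=3$, we have $\|Bx\|^2\le C\sum_jj^{-2}\|x\|^2$.

Now $\langle x,\Psi\rangle=\langle\tilde c,Bx(T)\rangle$, with $\tilde c_j=j^2c_j$. Let $Q_{a,T}$ be the integral of $\tilde c\otimes\tilde c$ against the measure in the parentheses of \eqref{eq:group}. The Cauchy--Schwarz inequality gives
\[
\langle\tilde c,v\rangle^2\le\Big(\sum_jj^m\tilde c_j^2\Big)\sum_jj^{-m}v_j^2,
\]
and \eqref{eq:decay} follows.

\emph{Step 5: low frequencies.} For $M<1$ the functions $\Psi$ are themselves uniformly smooth, and they vanish unless $|t|\le C/M$. This part of \eqref{eq:det} is thus an integral against a measure of mass at most $C$. We add one atom $T_0$ to $\mathcal T$ and put $(Bx)_j(T_0)=j^{-2}\langle x,\phi'_j\rangle$, where $\phi'_j$ is the Fourier basis of a fixed large cube in $\R^3$. We define $Q_{a,T_0}$ as in Step 4. Finally, we rescale $B$ and $Q_{a,T}$ so that $\|B\|\le1$.
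\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leak}]
Restrict $B$ to $X$. Let $Q_a$ act on $L^2(\mathcal T;\ell^2)$ by $Q_{a,T}$, and let $Q=\int Q_a\,d\mu$. Polarization of \eqref{eq:factor} gives $H_a=B^*Q_aB$ and $H=B^*QB$. Since $\|By\|\le\|y\|$, for every $z\in L^2(\mathcal T;\ell^2)$,
\[
\langle B^*z,(\lambda+H)^{-1}B^*z\rangle=\sup_{y\in X}\big\{2\langle z,By\rangle-\lambda\|y\|^2-\langle QBy,By\rangle\big\}\le\langle z,(\lambda+Q)^{-1}z\rangle .
\]
We apply this with $z=Q_aBx$. It then suffices to prove, for each fixed $T$ (which we omit) and each $v\in\ell^2$, that
\begin{equation}\label{eq:block}
\int\lambda\langle Q_av,(\lambda+Q)^{-1}Q_av\rangle\,d\mu\le\epsilon\langle Qv,v\rangle+C\lambda\epsilon^{-\theta}|v|^2 .
\end{equation}
Indeed, \eqref{eq:leak} follows by taking $v=Bx(T)$ and integrating in $T$.

Let $\tau(a)=\tr[(\lambda+Q)^{-1}Q_a]$. The integrand in \eqref{eq:block} is at most $\lambda\tau(a)\langle Q_av,v\rangle$. Put
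\[
F=\{a:\lambda\tau(a)>\epsilon\},\qquad I=\int_F\tau\,d\mu,\qquad Q_F=\int_FQ_a\,d\mu .
\]
The complement of $F$ contributes at most $\epsilon\langle Qv,v\rangle$, and $F$ contributes at most $C\lambda I|v|^2$.

To bound $I$, fix $m\ge2$. We have $Q_F\le Q$. By \eqref{eq:decay} and the min--max principle, the $j$th eigenvalue of $Q_F$ is at most $C_m\mu(F)j^{-m}$. Therefore
\[
I\le\tr[(\lambda+Q_F)^{-1}Q_F]\le\sum_{j\ge1}\min\Big\{1,\frac{C_m\mu(F)}{\lambda j^m}\Big\}\le2\Big(\frac{C_m\mu(F)}\lambda\Big)^{1/m}.
\]
On the other hand, $\mu(F)/\lambda\le I/\epsilon$ by the definition of $F$. As $I$ is finite, we obtain $I\le C'_m\epsilon^{-1/(m-1)}$. Choosing $m\ge1+1/\theta$ proves \eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Write
\[
e_k=x^{(k)}-x^\dagger,\qquad u_k=\E\|e_k\|^2,\qquad r_k=\E\langle e_k,He_k\rangle ,
\]
and let $\E_k$ denote expectation conditional on $\mathcal N_0,\dots,\mathcal N_{k-1}$. Constants now depend only on $R_1,R_2,\amax,\beta,q$.

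\begin{lemma}\label{lem:fejer}
For both rules, $\tilde\alpha:=\min\{\amax,\beta/L\}\le\alpha_k\le\amax$, and
\begin{equation}\label{eq:fejer}
u_{k+1}\le u_k-\tilde\alpha r_k+\amax\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Every $\alpha\le1/L$ passes the test in \textsc{Step 2}, which gives the bounds on $\alpha_k$. The test also gives $\alpha_k\|g_k\|^2\le2f_{\mathcal N_k}(x^{(k)})$. Expanding $\|e_k-\alpha_kg_k\|^2$, we get
\[
\|e_{k+1}\|^2\le\|e_k\|^2-\frac{\alpha_k}{N_k}\sum_{a\in\mathcal N_k}\big(\|A_ae_k\|^2-\|\eta_a\|^2\big).
\]
Use the bounds on $\alpha_k$ and take expectations.
\end{proof}

We prove $u_K\le\Gamma\varphi(K)$ by induction on $K$, for a constant $\Gamma\ge1$ to be chosen. The case $K=0$ is immediate. Let $K\ge1$, let $\kappa\ge1$ and $\lambda=\kappa/K$, and abbreviate $\varphi(K)$ by $\varphi$. By \eqref{eq:rate},
\[
K\delta^2\le\varphi,\qquad\varphi(j)\le\Big(\frac{K+1}{j+1}\Big)^q\varphi\quad(j\le K).
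\]
Set
\[
w_j=\E\int\|H_ae_j\|_\lambda^2\,d\mu,\qquad Y=\max_{j\le K}\E\|e_j\|_\lambda^2 .
\]
For $2^i\le K$, let $t_i=2^i/K$ and $I_i=\{j<K:2^i\le j+1<2^{i+1}\}$.

\begin{lemma}\label{lem:est}
Suppose that $u_j\le\Gamma\varphi(j)$ for all $j<K$. With constants independent of $K$, $\kappa$ and $\Gamma$,
\begin{gather}
\sum_{j\in I_i}r_j\le C\Gamma t_i^{-q}\varphi,\qquad\sum_{j\in I_i}w_j\le C\kappa\Gamma t_i^{(1-q)/2}\varphi,\label{eq:dyadic}\\
\|e_0\|_\lambda^2+\sum_{j<K}\E\|g_j\|_\lambda^2\le C\kappa\varphi+2\sum_{j<K}\frac{w_j}{N_j},\label{eq:grad}\\
u_K\le Y+C(1+\Gamma/\kappa)\varphi.\label{eq:close}
\end{gather}
\end{lemma}

\begin{proof}
For $j\in I_i$ we have $u_j\le2\Gamma t_i^{-q}\varphi$. Summing \eqref{eq:fejer} over $I_i$ gives the first bound in \eqref{eq:dyadic}. Also $\lambda\sum_{I_i}u_j\le2\kappa\Gamma t_i^{1-q}\varphi$. The second bound follows from Theorem~\ref{thm:leak} with $\epsilon=t_i$ and $\theta=(1-q)/2$.

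We turn to \eqref{eq:grad}. The noise changes $\bar x^{(j)}$ by at most $\sqrt{\bar\alpha j}\,\delta$, because $1-(1-\bar\alpha t)^j\le\sqrt{\bar\alpha jt}$ for $t\in[0,L]$. Hence $\|(I-\bar\alpha H)^je_0\|^2\le C\varphi(j)$. Since $(1-\bar\alpha t)^{2j}\ge1/2$ whenever $4j\bar\alpha t\le1$,
\[
\frac1{1+Kt}\le\frac C{K+1}\sum_{j=0}^K(1-\bar\alpha t)^{2j}\qquad(0\le t\le L).
\]
It follows that
\[
\|e_0\|_\lambda^2\le\kappa\|e_0\|_{1/K}^2\le\frac{C\kappa}{K+1}\sum_{j=0}^K\varphi(j)\le C\kappa\varphi .
\]
The variance bound for mini--batches, together with $\|He\|_\lambda^2\le\lambda\langle e,He\rangle$, gives
\[
\E\|g_j\|_\lambda^2\le2\lambda r_j+2w_j/N_j+2L\delta^2 .
\]
By \eqref{eq:fejer}, $\lambda\sum_{j<K}r_j\le C\lambda(u_0+K\delta^2)\le C\kappa\varphi$. This proves \eqref{eq:grad}.

Finally, summing \eqref{eq:fejer} over $\lfloor K/2\rfloor\le j<K$ yields an index $j$ in this range with $r_j\le C\Gamma\varphi/K$. Since $\|e\|^2\le\|e\|_\lambda^2+\lambda^{-1}\langle e,He\rangle$, we have $u_j\le Y+C\Gamma\varphi/\kappa$. As $u_K\le u_j+\amax K\delta^2$, we obtain \eqref{eq:close}.
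\end{proof}

\begin{proof}[Proof of (i)]
The accepted steplength depends on the current mini--batch, but the trial value $\hat\alpha_k$ does not. Since $\Lambda H\Lambda\le H\Lambda$,
\[
2\int\langle\eta_a,A_a\Lambda e_k\rangle\,d\mu\le\delta^2+\langle He_k,\Lambda e_k\rangle .
\]
Consequently,
\begin{equation}\label{eq:trial}
\E_k\|e_k-\hat\alpha_kg_k\|_\lambda^2\le\|e_k\|_\lambda^2+\amax\delta^2+\amax^2\E_k\|g_k\|_\lambda^2 .
\end{equation}
Either $\alpha_k=\hat\alpha_k$ or $\alpha_k\le\beta\hat\alpha_k$. In the second case, apply $\|y+z\|_\lambda^2\le\beta^{-1}\|y\|_\lambda^2+(1-\beta)^{-1}\|z\|_\lambda^2$ to $e_{k+1}=(e_k-\hat\alpha_kg_k)+(\hat\alpha_k-\alpha_k)g_k$. In both cases,
\[
\alpha_k\|e_{k+1}\|_\lambda^2\le\hat\alpha_k\|e_k-\hat\alpha_kg_k\|_\lambda^2+\frac{\amax^3}{1-\beta}\|g_k\|_\lambda^2 .
\]
With warm start, $\hat\alpha_{k+1}=\alpha_k$. By \eqref{eq:trial}, the quantity $\E[\hat\alpha_k\|e_k\|_\lambda^2]$ therefore increases by at most $C(\delta^2+\E\|g_k\|_\lambda^2)$ per iteration. From $\hat\alpha_k\ge\tilde\alpha$, \eqref{eq:dyadic} and \eqref{eq:grad}, we get $Y\le C\kappa(1+\Gamma\sigma_K)\varphi$. Then \eqref{eq:close} gives, for some $C_1\ge1$,
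\[
u_K\le C_1\big(\kappa+\kappa\Gamma\sigma_K+\Gamma/\kappa\big)\varphi .
\]

Take $\kappa=4C_1$. Since $\sigma_K\le C/N_*+C(k_0/K)^{(1-q)/2}$, we can choose first $N_*$ and then $K_0$ so that $C_1\kappa\sigma_K\le1/4$ for $K\ge K_0$. Only $K_0$ depends on $k_0$. For $K\ge K_0$, the induction step holds if $\Gamma\ge2C_1\kappa$. For $K<K_0$, \eqref{eq:fejer} gives $u_K\le(K_0+\amax)\varphi$. We take $\Gamma=\max\{2C_1\kappa,K_0+\amax\}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Now $\alpha_k\equiv\bar\alpha$, and $\zeta_j=g_j-\nabla f(x^{(j)})$ is a martingale difference sequence. With $S_j=(I-\bar\alpha H)^{K-1-j}$, we have $x^{(K)}-\bar x^{(K)}=-\bar\alpha\sum_{j<K}S_j\zeta_j$. Hence
\[
\E\|x^{(K)}-\bar x^{(K)}\|^2\le\sum_{j<K}\frac{2\bar\alpha^2}{N_j}\Big(\E\int\|S_jH_ae_j\|^2d\mu+L\delta^2\Big).
\]
By (i), we may use \eqref{eq:dyadic} with $\kappa=1$. If $j+1\le K/2$, then $\|S_jy\|^2\le C\|y\|_{1/K}^2$, so the expectation in the parentheses is at most $Cw_j$. The other indices lie in blocks with $t_i>1/4$, and for them it is at most $Lr_j$. By \eqref{eq:dyadic}, both groups contribute at most $C\sigma_K\varphi$. Lastly,
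\[
\delta^2\sum_{j<K}\frac1{N_j}\le K\delta^2\sum_i\frac{t_i}{N_{2^i-1}}\le\sigma_K\varphi .
\]
The stated properties of $\sigma_k$ follow by summing a geometric series.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $q\le1/2$. Then $\varphi(\cdot)$ is also a $\frac12$--rate. We use Lemma~\ref{lem:est} with exponent $\frac12$, so that its constants do not depend on $q$. For either rule,
\[
\|e_{k+1}\|_\lambda^2\le\|e_k\|_\lambda^2+2\amax|\langle g_k,\Lambda e_k\rangle|+\amax^2\|g_k\|_\lambda^2 .
\]
The Cauchy--Schwarz inequality and $\Lambda H\Lambda\le\lambda\Lambda$ give, for $k<K$,
\[
\E|\langle g_k,\Lambda e_k\rangle|\le\E\int\|A_ae_k-\eta_a\|\,\|A_a\Lambda e_k\|\,d\mu\le(\sqrt{r_k}+\delta)\sqrt{\lambda Y}.
\]
We sum over $k$, absorb $\sqrt Y$ by Young's inequality and use \eqref{eq:grad}. This yields
\begin{equation}\label{eq:Y}
Y\le C\kappa\varphi+C\lambda\Big(\sum_{j<K}\sqrt{r_j}\Big)^2+C\sum_{j<K}w_j .
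\end{equation}

Let $\kappa\ge2$ be an integer, and split both sums at $J=\lfloor K/\kappa^8\rfloor<K$. The indices $j<J$ lie in blocks with $t_i\le\kappa^{-8}$. By \eqref{eq:dyadic},
\[
\sum_{j\in I_i}\sqrt{r_j}\le C(K\Gamma\varphi)^{1/2}t_i^{1/4},\qquad\sum_{j\in I_i}w_j\le C\kappa\Gamma t_i^{1/4}\varphi .
\]
These indices therefore contribute at most $C\Gamma\varphi/\kappa$ to \eqref{eq:Y}. For the others we use the Cauchy--Schwarz inequality, $w_j\le Lr_j$ and \eqref{eq:fejer}. They contribute at most
\[
C\kappa\sum_{J\le j<K}r_j\le C'\kappa\,(u_J-u_K+\amax\varphi).
\]
Together with \eqref{eq:close}, this gives, for some $C_2\ge1$,
\[
u_K\le C_2\kappa\varphi+C_2\Gamma\varphi/\kappa+C_2\kappa\,(u_J-u_K+\amax\varphi).
\]
Fix $\kappa=\lceil4C_2\rceil$ and put $\Theta=C_2\kappa$. Since $(K+1)/(J+1)\le\kappa^8$, the induction hypothesis gives $u_J\le\Gamma\kappa^{8q}\varphi$. Thus
\[
(1+\Theta)u_K\le\big(\Theta(1+\amax)+\Gamma/4+\Theta\kappa^{8q}\Gamma\big)\varphi .
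\]
Choose $q_*\in(0,1/2]$ with $\Theta\kappa^{8q_*}\le\Theta+1/4$, and $\Gamma=2\Theta(1+\amax)$. For $q\le q_*$, the right--hand side is at most $(1+\Theta)\Gamma\varphi$, which completes the induction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:comp}}

\begin{proof}[Proof of Corollary~\ref{cor:tuy}]
We need the rate of the full gradient method. It follows from a classical stability argument based on Grangeat's formula \cite{Finch,Grangeat,Natterer}, which we include. Write $A^*W=\int_0^1A_{a(t)}^*W_t\,dt$, so that $H=A^*A$. We claim that every smooth $z$ supported in $2\mathbb B$ satisfies
\begin{equation}\label{eq:source}
z|_\Omega=A^*W\quad\text{for some $W$ with}\quad\|W\|^2\le C\|z\|\,\|z\|_{H^1}.
\end{equation}

Let $\delta_0'$ be the derivative of the Dirac mass, and define $\mathcal Gh(\vartheta)=\int_{S^2}\delta_0'(\omega\cdot\vartheta)h(\omega)\,d\omega$. By the Funk--Hecke formula, $\mathcal G$ multiplies spherical harmonics of degree $l$ by $-2\pi P_l'(0)=O(\sqrt l)$, where $P_l$ is the Legendre polynomial. Hence $\|\mathcal Gh\|^2\le C\|h\|\,\|h\|_{H^1}$. Since $A_a^*g(p)=|p-a|^{-2}g\big(\frac{p-a}{|p-a|}\big)$, homogeneity gives
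\[
A_a^*\mathcal Gh(p)=\int_{S^2}\delta_0'\big(\omega\cdot(p-a)\big)h(\omega)\,d\omega .
\]
Let $Rz(\omega,\rho)$ be the integral of $z$ over the plane $\omega\cdot p=\rho$, and let $U=-\frac1{8\pi^2}\partial_\rho Rz$. Radon's inversion formula and the Sobolev estimates for $R$ \cite[Chapter II]{Natterer} state that
\[
z(p)=\iint\delta_0'(\omega\cdot p-\rho)\,U(\omega,\rho)\,d\rho\,d\omega,\qquad\|U\|\le C\|z\|,\qquad\|U\|_{H^1}\le C\|z\|_{H^1}.
\]

By Tuy's condition and compactness, finitely many open sets $O_i$ are mapped diffeomorphically by $(t,\omega)\mapsto(\omega,\omega\cdot a(t))$ onto sets that cover all the planes meeting $\overline\Omega$. Take smooth functions $\chi_i$, compactly supported in these images, whose sum is $1$ near those planes. Put
\[
h_t(\omega)=\sum_i\mathbf 1_{O_i}(t,\omega)\,(\chi_iU)\big(\omega,\omega\cdot a(t)\big)\,|\omega\cdot a'(t)| .
\]
The substitution $\rho=\omega\cdot a(t)$ shows that $z=A^*W$ on $\Omega$, with $W_t=\mathcal Gh_t$. It also gives $\int\|h_t\|^2dt\le C\|z\|^2$ and $\int\|h_t\|_{H^1}^2dt\le C\|z\|_{H^1}^2$. This proves \eqref{eq:source}.

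Mollifying $x^\dagger\in\mathcal M_s$ at the scales $2^{-j}$, we write $x^\dagger=\sum_{j\ge0}z_j$, where $z_j$ is smooth and supported in $2\mathbb B$, with $\|z_j\|\le C2^{-js}$ and $\|z_j\|_{H^1}\le C2^{j(1-s)}$. Apply \eqref{eq:source} to the terms with $2^j\le k+1$. As $s<1/2$, we obtain $W$ with
\[
\|x^\dagger-A^*W\|\le C(k+1)^{-s},\qquad\|W\|\le C(k+1)^{1/2-s}.
\]
Since $\|(I-\bar\alpha H)^kA^*\|\le C(k+1)^{-1/2}$, it follows that $\|(I-\bar\alpha H)^kx^\dagger\|\le C(k+1)^{-s}$. The noise adds at most $\sqrt{\bar\alpha k}\,\delta$. Thus $C((k+1)^{-2s}+k\delta^2)$ is a $2s$--rate, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For each large integer $M$, we construct a subspace $X_M\subset X$ such that
\begin{equation}\label{eq:XM}
\dim X_M\ge M^3,\qquad\|x\|_{H^s}\le CM^s\|x\|\ \text{ on }X_M,\qquad\dim A_aX_M\le CM^2\ \text{ for all }a.
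\end{equation}
Fix a ball $B'\subset\Omega$ and a concentric cube inside it. Consider the real trigonometric polynomials of degree at most $M$ in each variable that are periodic on the cube. By periodicity, their $H^1(B')$ norm is at most $CM$ times their $L^2$ norm on the cube. Replace each of them by its Taylor polynomial of degree $\ell=C_3M$ at the centre. If $C_3$ is a large integer, the error in $H^1(B')$ is at most $CM^{5/2}e^{-M}$ times the same $L^2$ norm.

Let $X_M$ consist of these Taylor polynomials, restricted to $B'$ and extended by zero. The first two properties in \eqref{eq:XM} follow by interpolation, since extension by zero is bounded on $H^s$ for $s<1/2$.

For the third, note that a ray from $a$ with direction $\vartheta$ meets $B'$ for $|t-\tau|<\sqrt\Delta$, where $\tau$ is linear and $\Delta$ is quadratic in $\vartheta$. On the directions that meet $B'$, the function $A_ax$ is therefore $\sqrt\Delta$ times a polynomial in $\vartheta$ of degree at most $2\ell$. On $S^2$, such polynomials form a space of dimension $(2\ell+1)^2$.

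Now let $x$ be uniformly distributed on the unit sphere of $X_M$. By \eqref{eq:XM}, $cM^{-s}x\in\mathcal M_s$.

(a) Take $M$ to be a large multiple of $n$. For any $n$ views, the data depend only on the orthogonal projection of $x$ onto a subspace of dimension at most $CnM^2\le\frac12\dim X_M$. Given the data, the remaining component is symmetrically distributed. Its mean square norm is at least $1/2$. Every estimator of $x$ thus has mean square error at least $1/2$, and we rescale by $cM^{-s}$.

(b) The trace of $H_a$ compressed to $X_M$ is at most $CM^2$. Hence $\E\langle x,Hx\rangle\le C/M$, and some unit vector $x\in X_M$ satisfies this bound. Testing $H$ on $\mathbf 1_{B'}$ shows that $\|H\|\ge c$. Markov's inequality for polynomials then gives $P(t)\ge1-Ck^2t$ on $[0,\|H\|]$. Therefore
\[
\|P(H)x\|\ge\langle x,P(H)x\rangle\ge1-Ck^2/M\ge1/2
\]
if $M$ is a large multiple of $k^2$. For $P(t)=(1-\alpha t)^k\ge1-Ckt$, a large multiple of $k$ suffices. Again we rescale by $cM^{-s}$.
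\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We may assume $q\le2$. Let $\mu$ give mass $1-m$ to a source $a$ and mass $m\le1/2$ to $-a$. Take exact data and $e_0=H_a\mathbf 1$. Since $\|e_0-H\mathbf 1\|\le Cm$, the full gradient error is at most $C((k+1)^{-1}+m)$. Hence $\varphi(k)=C((k+1)^{-q}+m^2)$ is a $q$--rate, and $\varphi(K)\le Cm^q$ for $K=\lceil1/m\rceil$.

Let $\Pi$ be the orthogonal projection onto $\ker A_a$. We claim that $\Pi H_{-a}e_0\ne0$. The function $H_{-a}e_0$ is nonzero, because $e_0$ is nonnegative and nonzero. If the claim failed, this function would be homogeneous of degree $-2$ about both $a$ and $-a$. In cylindrical coordinates $(r,\phi,z)$ around the line through these points, it would then have the form $\psi(\phi)r^{-2}$. No such nonzero function is square integrable on $\mathbb B$.

With probability $Nm(1-m)^{NK-1}\ge c_Nm$, the source $-a$ is drawn exactly once in the first $K$ iterations, and this happens in the first one. On this event $\Pi e_K=-\frac{\amax}N\Pi H_{-a}e_0$, since steps that use only $a$ do not change $\Pi e_k$. Thus $\E\|e_K\|^2\ge c'm$, with $c'>0$ independent of $m$. This contradicts \eqref{eq:main} as $m\to0$.
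\end{proof}

\end{document}
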